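# Random linear multiplicative programs: limit shape, optimal weights and number of cuts

Claude

*Autonomous unpublished manuscript*

**Abstract** A standard test for multiplicative programming algorithms is the minimization of a product of $m$ linear functions subject to $Ax\ge b$, $x\ge0$, with $n$ variables, $p$ constraints and independent uniform data. We analyse it for fixed $m\ge2$, when $n$ and $p$ tend to infinity and are polynomially related. With probability tending to one, a large part of the efficient frontier follows a level surface of the objective, the optimal value is asymptotic to an explicit multiple of $(\log p)/n$, and one linear program with equal weights gives an asymptotically optimal solution. We also find the second term of the value and the limit law of the optimal outcome on a logarithmic scale. Certifying a fixed small relative gap $\epsilon$, starting from a polynomially bounded box that contains the efficient outcomes, takes order $(\log n/\sqrt\epsilon)^{m-1}$ valid cuts, and exact deepest cuts attain this order. Polylogarithmically many such cuts solve the problem exactly.

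**Keywords** Global optimization · Multiplicative programming · Outcome space · Random linear programs · Large deviations

## 1 Introduction

The subject of this paper is the random problem

$$
(P_{ML})\ \left|\ \begin{array}{l}\text{minimize } \prod_{i=1}^m (Cx)_i\\ \text{subject to } Ax\ge b,\quad x\in\mathbb R^n_+,\end{array}\right.
$$

where the entries of $A\in\mathbb R^{p\times n}$, $b\in\mathbb R^p$ and $C\in\mathbb R^{m\times n}$ are independent and uniform on $[0,1]$. The algorithms of [16,19,21] were compared on this problem, with data in $[0,100]$, which only rescales the objective. Oliveira and Ferreira [19] approximate the problem in the outcome space by deepest cuts. For $m=4$ they report between 8.6 and 10.4 cuts on average as $(n,p)$ grows from $(30,20)$ to $(200,200)$. This raises a question about the test problem itself. What does its outcome set look like, and does the number of cuts stay bounded?

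Linear multiplicative programming is NP-hard even for $m=2$ [17], and has fully polynomial approximation schemes for fixed $m$ [10,18]. Polynomial average bounds for related low-rank problems are obtained in [15], under the distributional assumptions used for the simplex method. Polynomial smoothed bounds are obtained in [14]. Sharp asymptotic values of random linear programs are found in [4,22], for one objective, free variables and centred coefficients. None of these results determines the value or the outcome set of $(P_{ML})$, and we know of no earlier analysis that does.

We take $m\ge2$ fixed and $\log p$ of the order of $\log n$. We prove that the optimal value is

$$
\kappa\,\frac{\log p}{n}\left(1-\big(\sigma\sqrt{2(m-1)}+o(1)\big)\sqrt{\frac{\log\log p}{\log p}}\right)
$$

in probability, where $\sigma$ is an explicit constant and

$$
\kappa=\frac{(m+1)!}{m^m}\left[\int_0^\infty\Big(\frac1\lambda-\frac1{e^\lambda-1}\Big)^{m+1}d\lambda\right]^{-1}. \tag{1}
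$$

The objective turns out to be asymptotically constant on a large part of the efficient frontier. Nearly optimal solutions are therefore easy to find, and equal weights suffice. The exactly optimal weighting vector, in contrast, tends to a random vertex of the simplex.

The same flatness makes optimality costly to prove. For a fixed small relative gap $\epsilon$, outer approximation from a polynomially bounded box containing the efficient outcomes needs order $(\log n/\sqrt\epsilon)^{m-1}$ valid cuts. This is the worst-case order for problems whose outcomes have polynomial range, and exact deepest cuts attain it. We also show that there are only polylogarithmically many efficient extreme outcomes, so that the number of deepest cuts is polylogarithmic even for $\epsilon=0$. All these bounds hold with probability tending to one.

Several tools are borrowed. The description of a random polytope by the Cramér transform is due to Dyer, Füredi and McDiarmid [12], and sharp comparisons of that transform with half-space probabilities are given in [6]. Hyperbolic surfaces and logarithmic coordinates are familiar from random convex hulls near a corner [5,8]. Lemma 4 adapts the packing argument of [7,11]; see [1] for convergence rates of this kind in vector optimization. Counting bases through those with large slacks and multipliers is an idea from the analysis of the simplex method [2,3].

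Section 2 treats a single weighted problem. The outcome set, the optimal value and the optimal weights are determined in Sect. 3. Vertices and cuts are counted in Sect. 4, and Sect. 5 concludes.

*Notation.* Throughout, $m\ge2$ and $\alpha\ge1$ are fixed, $n$ is large, and

$$
n^{1/\alpha}\le p\le n^\alpha,\qquad L:=\log p,\qquad \delta:=\sqrt{(\log L)/L}.
$$

The letter $K$ denotes positive constants that depend only on $m$ and $\alpha$ and may change between occurrences. We write $f\asymp g$ for $g/K\le f\le Kg$, and *whp* for "with probability tending to one". The columns of $C$ are $c_1,\dots,c_n$, the unit vectors are $e_i$, and $\mathbf 1$ is a vector of ones. Inequalities, logarithms and reciprocals of vectors are taken componentwise. Finally, $u(y):=\prod_i y_i$ and $\mathcal W:=\{w\in\mathbb R^m_+:\langle\mathbf 1,w\rangle=1\}$.

## 2 Preliminary results

Let $\Omega$ be the feasible set of $(P_{ML})$ and $\mathcal F:=C\Omega+\mathbb R^m_+$. Almost surely all data are positive. Then $\mathcal F$ is a polyhedron in $\mathbb R^m_{++}$, on which $u$ attains the optimal value $u^\star$. For $w\in\mathbb R^m_+$ consider

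$$
(P_W)\ \left|\ \begin{array}{l}\text{minimize } \langle w,Cx\rangle\\ \text{subject to } x\in\Omega.\end{array}\right.
$$

Let $x(w)$ be any solution and $h(w)$ the value. Let $\bar h(w)\ge h(w)$ be the value when $b$ is replaced by $\mathbf 1$. Both functions are concave, nondecreasing and positively homogeneous. For $w>0$, the inequality of arithmetic and geometric means gives

$$
u^\star\le u(Cx(w))\le \frac{(h(w)/m)^m}{u(w)}. \tag{2}
$$

Equality holds throughout exactly when $w$ is proportional to $1/y^\star$ for an optimal outcome $y^\star$, and then $Cx(w)=y^\star$. These are the optimal weights of [13] and [19, Theorem 2].

In particular, every optimal outcome is the image of a vertex of $\Omega$. This remains true if some variables are fixed at zero. Distinct vertices $x$ give distinct polynomials $C\mapsto u(Cx)$, and hence almost surely distinct values. So the optimal vertex $x^\star$ and the optimal outcome $y^\star=Cx^\star$ are unique.

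For a vector $x\ge0$ of any length, let $F_x(s):=\Pr(\langle a,x\rangle\le s)$, where $a$ is uniform on the unit cube. This function is log-concave, because linear images of log-concave measures have log-concave distribution functions [20]. If $x$ has at most $k$ nonzero components, dividing the corresponding components of $a$ by $\rho$ shows that

$$
F_x(\rho s)\le\rho^kF_x(s)\qquad(\rho\ge1). \tag{3}
$$

Define

$$
\Lambda(\lambda):=-\log\int_0^1e^{-\lambda t}dt,\qquad I(s):=\max_{\lambda\ge0}\,\{\Lambda(\lambda)-\lambda s\}\quad(s>0).
$$

The derivative $\Lambda'(\lambda)=1/\lambda-1/(e^\lambda-1)$ decreases from $1/2$ to $0$. The maximizer $\lambda(s)$ is its inverse for $s<1/2$ and is zero otherwise. Thus $I(s)=\int_s^\infty\lambda(t)\,dt$ and $0\le s\lambda(s)\le1$. It follows that $I$ vanishes on $[1/2,\infty)$ and that

$$
|I(s)-I(s')|\le|\log(s/s')|,\qquad I(s)\le\max\{0,\log(1/s)\}. \tag{4}
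$$

The first lemma accounts for the randomness of $A$ and $b$.

**Lemma 1** *Fix $d\in\mathbb R^n_{++}$ and let $S:=\sum_jI(d_j)$.*

i) *If $S>L$, then with probability at least $1-e^{L-S}$ some $x\ge0$ satisfies $Ax\ge\mathbf 1$ and $\langle d,x\rangle=1$.*

ii) *If $S\le L-8\log L$ and $J:=\{j:d_j<1\}$ has at most $L^2$ elements, then with probability at least $1-e^{-L^3}$ every $x\in\Omega$ satisfies $\langle d,x\rangle\ge1-2/L$.*

*Proof* i) Let $\lambda_j:=\lambda(d_j)$ and $x:=\lambda/\langle d,\lambda\rangle$. A row $a$ of $A$ satisfies $\langle a,x\rangle<1$ with probability at most $e^{\langle d,\lambda\rangle}\mathrm E\,e^{-\langle a,\lambda\rangle}=e^{-S}$. There are $e^L$ rows.

ii) Let $x\ge0$ be supported on $J$, and put $z:=\langle d,x\rangle$ and $q:=F_x(z)>0$. We claim that $q\ge L^5/p$. We may assume $q<1$. The right derivative $t$ of $\log F_x$ at $z$ is then positive, and $tz\le L^2$ by (3). Log-concavity gives $F_x(s)\le\min\{1,qe^{t(s-z)}\}$. Hence, by the definition of $I$,

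$$
\frac{L^8}{p}\le e^{-S}\le e^{tz}\,\mathrm E\,e^{-t\langle a,x\rangle}=\int_0^\infty te^{-t(s-z)}F_x(s)\,ds\le q\Big(L^2+\log\frac1q+1\Big).
$$

The last expression increases with $q$ and is smaller than $L^8/p$ at $q=L^5/p$. This proves the claim.

Let $X$ be the set of vectors supported on $J$ for which every $d_jx_j$ is a multiple of $L^{-3}$ in $[0,2]$. Call row $r$ a witness for $x\in X$ if $b_r\ge1-1/L$ and $(Ax)_r\le\langle d,x\rangle$. By the claim, a given $x$ has no witness with probability at most $e^{-L^4}$. Since $|X|\le(2L^3+1)^{L^2}$, all elements of $X$ have witnesses with probability at least $1-e^{-L^3}$.

On this event, take $x\in\Omega$ with $\langle d,x\rangle\le1$. Round its components in $J$ up to the grid, obtaining $x'\in\Omega$. Let $r$ be a witness for the restriction of $x'$ to $J$. As $A_{rj}\le1\le d_j$ for $j\notin J$,

$$
1-1/L\le b_r\le(Ax')_r\le\langle d,x'\rangle\le\langle d,x\rangle+1/L.\qquad\square
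$$

## 3 The outcome space of a random problem

### 3.1 Limit shape

For $w\in\mathbb R^m_+\setminus\{0\}$, define

$$
S(w):=\sum_{j=1}^nI(\langle w,c_j\rangle),\qquad \mu(w):=\mathrm E\,S(w)=n\int_0^{1/2}\lambda(s)F_w(s)\,ds. \tag{5}
$$

The function $t\mapsto\mu(w/t)$ increases continuously and strictly from $0$ to $\infty$. The equation

$$
\mu\big(w/\hat h(w)\big)=L
$$

therefore defines a deterministic, positively homogeneous function $\hat h$. Put $\mathcal S:=\{w:\hat h(w)=1\}$ and $\Pi(w):=\prod_i\max\{1,w_i\}$.

**Lemma 2** *For $w\in\mathcal S$:*

i) *$\Pi(w)\asymp n/L$, and in particular $2\le\max_iw_i\le n$;*

ii) *$nF_w(s)\le KLs$ for $0\le s\le2$;*

iii) *$\mu(w/\rho)\ge\rho L$ and $\mu(\rho w)\le L/\rho$ for $1\le\rho\le2$.*

*Proof* Comparison with boxes gives

$$
\prod_i\min\{1,s/(mw_i)\}\le F_w(s)\le\prod_i\min\{1,s/w_i\}.
$$

Hence $L\ge nI(1/4)F_w(1/4)\ge n/(K\Pi(w))$, and the largest weight, say $w_1$, exceeds $2$. For $s\le2$ we then have $F_w(s)=w_1^{-1}\mathrm E\max\{0,s-\sum_{i>1}w_ia_i\}$. This is convex and vanishes at zero, so $F_w(s)/s$ is nondecreasing on $(0,2]$. With (5), this gives iii). It also gives $F_w(s)\le2^ms/\Pi(w)$, and therefore $L\le2^mn/\Pi(w)$. Statements i) and ii) follow. $\square$

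**Theorem 1** *Whp, for all $w\in\mathbb R^m_+\setminus\{0\}$,*

$$
(1-K\delta)\,\hat h(w)\le h(w)\le\bar h(w)\le(1+K\delta)\,\hat h(w). \tag{6}
$$

*Proof* It suffices to consider $w\in\mathcal S$. Partition $\mathcal S$ according to the integers $\lfloor L\log(w_i+n^{-3})\rfloor$, and let $\mathcal N$ contain one point of each of the $O(L^{2m})$ classes. Whp all entries of $C$ are at least $n^{-2}$. Then $C^\top w\le(1+2/L)C^\top w'$ whenever $w$ and $w'$ are in the same class. Since $1/L=o(\delta)$, it suffices to prove (6) on $\mathcal N$.

If $X$ is the centred sum of $n$ independent copies of a variable $Y$, then

$$
\log\mathrm E\,e^{\vartheta X}\le n\,\mathrm E\,(e^{\vartheta Y}-1-\vartheta Y). \tag{7}
$$

Take $Y=I(\rho\langle w,c_1\rangle)$, with $w\in\mathcal S$ and $1/2\le\rho\le2$. By (4) and Lemma 2 ii), $n\Pr(Y>s)\le KLe^{-s}$ for $s\ge0$. For $\vartheta=\pm\delta$ the right side of (7) is thus at most $KL\delta^2=K\log L$. Consequently

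$$
\Pr\big(|S(\rho w)-\mu(\rho w)|\ge t\delta L\big)\le2L^{K-t}.
$$

Now let $\rho:=1+K_1\delta$, with $K_1$ a large constant. By Lemma 2 iii), whp every $w\in\mathcal N$ satisfies

$$
S(w/\rho)\ge L+\delta L,\qquad S(\rho w)\le L-\delta L.
$$

The number of $j$ with $\langle w,c_j\rangle<1$ is binomial with mean $O(L)$, so it exceeds $L^2$ with probability at most $e^{-L}$. Condition on $C$ and apply Lemma 1 to $d=C^\top w/\rho$ and to $d=\rho\, C^\top w$. Since $\delta L=\sqrt{L\log L}$, a union bound shows that whp $\bar h\le\rho$ and $h\ge(1-2/L)/\rho$ on $\mathcal N$. $\square$

The function $\hat h$ can be computed on a large set of weights. Let

$$
M_k:=\int_{[0,1]^m}I(\langle\mathbf 1,v\rangle)^k\,dv,\qquad\kappa:=\frac1{m^mM_1},\qquad\sigma^2:=\frac{M_2}{M_1}.
$$

Two applications of Fubini's theorem give

$$
M_1=\frac1{m!}\int_0^{1/2}\lambda(s)s^m\,ds=\frac1{(m+1)!}\int_0^\infty\Lambda'(\lambda)^{m+1}d\lambda,
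$$

so $\kappa$ agrees with (1). For $w>0$ and $\varphi\ge0$ with $\varphi(0)=0$, the substitution $v_i=w_ic_{i1}$ gives

$$
\mathrm E\,\varphi\big(I(\langle w,c_1\rangle)\big)\le\frac1{u(w)}\int_{[0,1]^m}\varphi\big(I(\langle\mathbf 1,v\rangle)\big)\,dv, \tag{8}
$$

with equality if $w\ge\mathbf 1$. Define

$$
\mathcal U:=\{w>0:u(w)=nM_1/L\},\qquad\mathcal B:=\{w\in\mathcal U:w\ge\mathbf 1\}.
$$

By (8), $\hat h\ge1$ on $\mathcal U$ and $\hat h=1$ on $\mathcal B$. By (2),

$$
u^\star=\kappa\,\frac Ln\,\Big(\min_{\mathcal U}h\Big)^m. \tag{9}
$$

Let $\mathcal G$ be the event that (6) holds, that all entries of $A$ are at least $(np)^{-2}$, and that $u(c_j)\ge n^{-1}L^{-m}$ for all $j$. It holds whp, because

$$
\Pr(u(c_1)\le t)=t\sum_{k=0}^{m-1}\frac{\log^k(1/t)}{k!}\qquad(0<t\le1). \tag{10}
$$

**Theorem 2** *On $\mathcal G$ we have $u^\star=(1+O(\delta))\kappa L/n$. Moreover, uniformly over $w\in\mathcal B$ and all solutions of $(P_W)$,*

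$$
u(Cx(w))\le(1+O(\delta))\,u^\star,\qquad (Cx(w))_i=\frac{1+o(1)}{mw_i}.
$$

*Proof* The first two assertions follow from (2), (6) and (9). The numbers $mw_i(Cx(w))_i$ have arithmetic mean at most $1+K\delta$ and geometric mean at least $1-K\delta$. Hence they all tend to one. $\square$

Thus every point of the level surface $u(y)=\kappa L/n$ in $(0,1/m]^m$ is within a factor $1+o(1)$ of an efficient outcome. Every positive $w$ with $\max_iw_i\le n^{1/m}\min_iw_i$ has a multiple in $\mathcal B$. So each such weighting vector, including $\mathbf 1$, yields an asymptotically optimal solution.

The next lemma identifies the columns that a weighted problem can use.

**Lemma 3** *On $\mathcal G$, the following hold for $w\in\mathcal S$, with $\tau:=L^{-m-2}$.*

i) *Every $\pi\ge0$ with $A^\top\pi\le C^\top w$ satisfies $\langle\mathbf 1,\pi\rangle\le2$. Hence $\langle w,c_j\rangle\le2$ for every column with zero reduced cost at an optimal dual solution of $(P_W)$.*

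ii) *If $\langle w,c_j\rangle\le2$, then $u(c_j)\le KL/n$ and $\tau\le\max\{1,w_i\}\,c_{ij}\le2$ for all $i$. Hence $\langle w,c_j\rangle\ge\tau$ for every $j$.*

iii) *If $z\in\mathcal F$ and $\langle w,z\rangle=h(w)$, then $\max\{1,w_i\}\,z_i\ge1/K$ for all $i$.*

*Furthermore, $y^\star\le K\mathbf 1$, and $x_j^\star>0$ implies $u(c_j)\le KL/n$ and $\|\log c_j-\log y^\star\|\le K\log L$.*

*Proof* i) By (6), some $x\ge0$ has $Ax\ge\mathbf 1$ and $\langle w,Cx\rangle\le2$. Then $\langle\mathbf 1,\pi\rangle\le\langle\pi,Ax\rangle\le2$. A column with zero reduced cost has $\langle w,c_j\rangle=(A^\top\pi)_j\le2$.

ii) The $m$ numbers $\max\{1,w_i\}c_{ij}$ are at most $2$, and their product is $\Pi(w)u(c_j)\ge L^{-m-1}/K$. Together with Lemma 2 i), this gives the first assertion. For the second, use the index of the largest weight.

iii) Let $w':=w+T\max\{1,w_i\}e_i$, so that $\Pi(w'/4)\ge4^{-m}T\,\Pi(w)$. For a large constant $T$, Lemma 2 i) forces $\hat h(w')>4$. Hence $\langle w',z\rangle\ge h(w')\ge3$, while $\langle w,z\rangle\le2$. Subtracting proves iii).

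Finally, take $w\in\mathcal S$ proportional to $1/y^\star$. Then $x^\star$ solves $(P_W)$ and $w_iy_i^\star=h(w)/m\asymp1$. Therefore $u(w)\asymp1/u^\star\asymp\Pi(w)$, which implies $w\ge\mathbf 1/K$. So $1/y^\star_i\asymp\max\{1,w_i\}$, and the last assertions follow from i) and ii). $\square$

### 3.2 Optimal value

The fluctuations of $S(w)$ determine how far the global minimum lies below the level $\kappa L/n$.

**Theorem 3** *In probability,*

$$
\frac1\delta\Big(1-\frac{n\,u^\star}{\kappa L}\Big)\longrightarrow z_0:=\sigma\sqrt{2(m-1)}.
$$

*Proof* Fix $z>0$. Put $L_z:=(1-z\delta)L$ and $\mathcal U_z:=\{w>0:u(w)=nM_1/L_z\}$. As in (9), $u^\star=\kappa(L_z/n)(\min_{\mathcal U_z}h)^m$. It suffices to show that whp this minimum is at least $1-O(1/L)$ if $z>z_0$, and at most $1$ if $z<z_0$.

*Case $z>z_0$.* Fix $z'\in(z_0,z)$. Since $y^\star\le K\mathbf 1$ on $\mathcal G$, the minimizer satisfies $w\ge\mathbf 1/L$. In the coordinates $\log w$, this part of $\mathcal U_z$ is an $(m-1)$-simplex of diameter $O(L)$. Using the maximum norm, choose in it a coarse net of mesh $1/\log L$, with $L^{m-1+o(1)}$ points, and a fine net of mesh $1/L$, with $O(L^{2m-2})$ points.

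Let $X(w):=S(w)-\mu(w)$. By (7) and (8), we have $\mu(w)\le L_z$ and, for fixed $t>0$,

$$
\log\mathrm E\,e^{t\delta X(w)}\le\tfrac12t^2\sigma^2\log L+o(1).
$$

Taking $t=z'/\sigma^2$ gives $\Pr(X(w)\ge z'\delta L)\le2L^{-z'^2/(2\sigma^2)}$. As $z'^2/(2\sigma^2)>m-1$, whp $X<z'\delta L$ on the coarse net.

Let $w$ be a fine point and $w'$ a nearest coarse point. By (4), the difference $I(\langle w,c_1\rangle)-I(\langle w',c_1\rangle)$ has absolute value at most $1/\log L$. It is nonzero with probability $O(L/n)$. So (7), with $\vartheta=\delta\log L$, gives

$$
\Pr\Big(X(w)-X(w')\ge\tfrac12(z-z')\delta L\Big)\le\exp\Big(K\log L-\tfrac12(z-z')\log^2L\Big).
$$

Hence whp $S(w)\le L-\frac12(z-z')\delta L$ on the whole fine net. As before, whp each fine point has at most $L^2$ columns with $\langle w,c_j\rangle<1$. Lemma 1 ii) now gives $h\ge1-2/L$ on the fine net whp. By monotonicity and homogeneity, $h\ge1-O(1/L)$ at the minimizer.

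*Case $z<z_0$.* Fix $z'\in(z,z_0)$. Consider the $w\in\mathcal U_z$ whose first $m-1$ components are integer powers of $L$ in $[1,n^{1/m}]$. There are $L^{m-1-o(1)}$ of them, and they satisfy $w\ge\mathbf 1$. The boxes

$$
B_w:=\{c:1/L<w_ic_i\le1\text{ for all }i\}
$$

are disjoint subsets of the unit cube.

Extend $(c_j)$ to an infinite independent sequence. Let $\nu$ be an independent Poisson variable with mean $n-n^{2/3}$, so that $\nu\le n$ whp. Let $S'(w)$ be the sum of $I(\langle w,c_j\rangle)$ over those $j\le\nu$ with $c_j\in B_w$. These variables are independent and identically distributed. For fixed real $t$,

$$
\begin{aligned}
\log\mathrm E\,e^{t\delta S'(w)}&=(1-n^{-1/3})\frac{L_z}{M_1}\int_{(1/L,1]^m}\big(e^{t\delta I(\langle\mathbf 1,v\rangle)}-1\big)\,dv\\
&=t\delta L_z+\tfrac12t^2\sigma^2\log L+o(1).
\end{aligned}
$$

Here the truncation changes $M_1$ and $M_2$ by $O(1/L)$, because on each omitted slab $v_i\le1/L$ we have $I\le\log(1/v_k)$ for any $k\ne i$.

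We use the following case of the Gärtner–Ellis theorem [9, Theorem 2.3.6]. If $s_n\to\infty$ and $s_n^{-1}\log\mathrm E\,e^{ts_nZ_n}\to\sigma^2t^2/2$ for all real $t$, then $s_n^{-1}\log\Pr(Z_n>z')\to-z'^2/(2\sigma^2)$ for $z'>0$. With $s_n=\log L$ and $Z_n=(S'(w)-L_z)/(\delta L)$, it yields

$$
\Pr\big(S'(w)>L_z+z'\delta L\big)=L^{-z'^2/(2\sigma^2)+o(1)}.
$$

Since $z'^2/(2\sigma^2)<m-1$, whp one of our weights has $S(w)\ge S'(w)>L+(z'-z)\delta L$. Conditionally on $C$, Lemma 1 i) gives $h(w)\le1$ whp. $\square$

### 3.3 Optimal weights

**Theorem 4** *Write $y_i^\star=n^{-\xi_i}$. Then $\xi$ converges in distribution to the uniform law on $\mathcal W$. Consequently, the optimal weighting vector, normalized to lie in $\mathcal W$, converges in distribution to a uniformly chosen vertex of $\mathcal W$.*

*Proof* Let $H:=\{s:\langle\mathbf 1,s\rangle=0\}$, with volume denoted by $|\cdot|$, and let $\Delta:=\mathcal W-\mathbf 1/m$. Let $\ell(y)$ be the orthogonal projection of $-\log y$ on $H$. On $\mathcal G$, Theorem 2 gives $\xi=\mathbf 1/m+\ell(y^\star)/\log n+o(1)$. The bound $y^\star\le K\mathbf 1$ then shows that $\ell(y^\star)/\log n$ is within $o(1)$ of $\Delta$.

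Let $Q\subset H$ be any cube of side $\sqrt L$. Let $Q^+$ be the concentric half-open cube of side $\sqrt L+\log^2L$, and put

$$
B_0:=\{c\in(0,1]^m:\ell(c)\in Q^+,\ u(c)\le L^2/n\}.
$$

If $\mathcal G$ holds and $\ell(y^\star)\in Q$, then by Lemma 3 all columns used by $x^\star$ lie in $B_0$.

Tile $H$ by lattice translates $Q^++t$. Let $T$ consist of $0$ and of those $t$ whose tile is contained in $\log(n/L^2)\,\Delta$. Uniformly in $Q$,

$$
\#T=(1+o(1))(\log n)^{m-1}|\Delta|/|Q|.
$$

For $t\in T$, let $B_t$ be the image of $B_0$ under $c\mapsto(e^{-t_i}c_i)_i$. This map preserves volume and $u$, and adds $t$ to $\ell$. The sets $B_t$ are therefore disjoint. They lie in the unit cube, because for $t\neq0$ and $c\in B_t$,

$$
-\log c_i\ge\ell_i(c)+\tfrac1m\log(n/L^2)\ge0.
$$

Let $Z_t\le\infty$ be the value of $(P_{ML})$ when only variables with $c_j\in B_t$ are allowed. Interchanging $B_0$ and $B_t$ by the above map and its inverse preserves the uniform law on the cube. Apply this interchange to every $c_j$, leaving $A$ and $b$ unchanged. It exchanges $Z_0$ and $Z_t$ and fixes the other values. Hence the disjoint events "$Z_t$ is the strict minimum" are equally probable.

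If $x^\star$ uses only columns in $B_0$, then $Z_0$ is the strict minimum, by uniqueness of the optimal vertex. Therefore

$$
\Pr\big(\mathcal G,\ \ell(y^\star)\in Q\big)\le(1+o(1))\frac{|Q|}{(\log n)^{m-1}|\Delta|}.
$$

Let $E\subset H$ be closed. Sum this bound over those cubes of a tiling which, after division by $\log n$, meet $E$ within $o(1)$ of $\Delta$. The rescaled cubes eventually lie in any given neighbourhood of the compact set $E\cap\Delta$. Thus

$$
\limsup\Pr\big(\ell(y^\star)/\log n\in E\big)\le|E\cap\Delta|/|\Delta|,
$$

and the portmanteau theorem proves the first assertion. The second follows because the optimal weights are proportional to $n^{\xi_i}$, and a uniform point of $\mathcal W$ almost surely has a unique largest component. $\square$

## 4 Computational complexity

Both upper bounds in this section use the following deterministic estimate.

**Lemma 4** *Let $D\ge2$, $0<\eta\le1$, $z^1,\dots,z^N\in[1/D,D]^m$ and $w^1,\dots,w^N\in\mathbb R^m_+\setminus\{0\}$. Suppose that $\langle w^k,z^l\rangle\ge\langle w^k,z^k\rangle$ for all $k,l$, and that*

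$$
\langle w^k,z^l\rangle\ge(1+\eta)\langle w^k,z^k\rangle\quad\text{whenever }k<l\text{ and }z^l\ge z^k/2.
$$

*Then $N\le K(\log D/\sqrt\eta)^{m-1}$.*

*Proof* Distribute the points among the boxes $\prod_i[2^{q_i},2^{q_i+1})$, $q\in\mathbb Z^m$. No point is strictly smaller than another, so the indices of two occupied boxes cannot differ by a nonzero multiple of $\mathbf 1$. Hence $O(\log^{m-1}D)$ boxes are occupied.

Fix one box and rescale it to $[1,2)^m$. Rescale the weights inversely, and then normalize them to Euclidean length one, so that $\langle w^k,z^k\rangle\ge1$. Let $Z$ be the convex hull of the points in the box. Each $v^k:=z^k-w^k$ is at distance exactly one from $Z$, and for $k\ne l$,

$$
\|v^k-v^l\|^2\ge2\langle w^k-w^l,z^l-z^k\rangle\ge2\eta.
$$

The balls of radius $\sqrt\eta/2$ about the $v^k$ are disjoint. They lie in the shell $|\operatorname{dist}(\cdot,Z)-1|\le\sqrt\eta/2$, whose volume is $O(\sqrt\eta)$ by Steiner's formula. So the box contains $O(\eta^{-(m-1)/2})$ points. $\square$

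### 4.1 Number of vertices

**Theorem 5** *Whp, $\mathcal F$ has at most $L^{5m^2}$ vertices.*

*Proof* We show that a basis is about as likely to be optimal with a margin as to be optimal at all. The bases with a margin are then counted by Lemma 4. Put $N:=L^{m+1}$, so that $N\tau=1/L$.

*Reduction.* Let $\gamma_{ij}$ be the power of two with $\gamma_{ij}\le c_{ij}<2\gamma_{ij}$, and let $\gamma_j$ be the corresponding column. Define $J_0:=\{j:u(\gamma_j)\le KL/n\}$, with the constant of Lemma 3 ii). By (10), the expected size of $J_0$ is $O(L^m)$. So whp $|J_0|\le N$ and all $\gamma_{ij}\ge n^{-2}$.

Condition on such a matrix $\gamma$. The $c_{ij}$ are now independent and uniform on $[\gamma_{ij},2\gamma_{ij})$. The event

$$
\mathcal T:=\{c_{ij}<(2-\tau)\gamma_{ij}\text{ for all }i\text{ and all }j\in J_0\}
$$

has probability at least $1-m/L$.

A *basis* is a set $R$ of rows together with a set $J\subset J_0$ of the same size $k\ge1$. There are at most $(1+p)^N$ bases. The solution $x$ of a basis is supported on $J$ and satisfies $A_{RJ}x_J=b_R$. Its multipliers for a weight $w$ are given by $A_{RJ}^\top\pi=C_J^\top w$, and its reduced costs are $\bar c_j:=\langle w,c_j\rangle-\sum_{r\in R}\pi_rA_{rj}$. Define four events:

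- $\mathsf P$: $x\in\Omega$ and $x\le(np)^2\mathbf 1$.
- $\mathsf P'$: $\mathsf P$ holds, $x_j\ge\tau^3$ for $j\in J$, and $(Ax-b)_r\ge\tau^3$ for $r\notin R$.
- $\mathsf D$: $\mathcal T$ holds, and there are $w\ge0$ and $i$ such that $\pi\ge0$, $\langle\mathbf 1,\pi\rangle\le2$, $w_ic_{ij}\ge\tau$ on $J$, and $\bar c_j\ge0$, $\langle w,c_j\rangle\ge\tau$ on $J_0$.
- $\mathsf D'$: there is $w\ge0$ such that $\langle\mathbf 1,\pi\rangle\le3$, and all $\pi_r$ and all $\bar c_j$ with $j\in J_0\setminus J$ are at least $\tau^4/2$.

Every vertex of $\mathcal F$ is the only minimizer on $\mathcal F$ of $\langle w,\cdot\rangle$ for some $w\in\mathcal S$. On $\mathcal G\cap\mathcal T$, Lemma 3 shows that a primal and dual feasible basis of $(P_W)$ has $J\subset J_0$ and satisfies $\mathsf D$. It also satisfies $\mathsf P$, since $x_j\le b_r/A_{rj}$ for $r\in R$. It therefore suffices to count the bases satisfying $\mathsf P\cap\mathsf D$.

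Fix a basis and condition further on the rows of $A$ in $R$. The primal events now depend only on $b$ and the other rows. The dual events depend only on $C$.

*Dual margin.* Let $\zeta_i:=\min_{j\in J}\gamma_{ij}$. Translate $C$ by adding $\tau^3\big(\sum_{r\in R}A_{rj}\big)\zeta$ to $c_j$ for $j\in J$, and $\tau\gamma_j$ to $c_j$ for $j\in J_0\setminus J$. Under the conditioning this is a fixed translation. On $\mathcal T$ it keeps every entry in its interval.

If $w$ is as in $\mathsf D$, then $\tau/2\le\langle w,\zeta\rangle\le2$. Each multiplier increases by $\tau^3\langle w,\zeta\rangle$. Each reduced cost in $J_0\setminus J$ increases by at least $\tau^2/2-2N\tau^3\ge\tau^4/2$. So the translation maps $\mathsf D$ into $\mathsf D'$, and $\Pr(\mathsf D)\le\Pr(\mathsf D')$.

*Primal margin.* Given $b_R$ with $x\ge0$, each other row is violated with probability $V:=\int_0^1F_x(s)\,ds$. So $x$ is feasible with probability $(1-V)^{p-k}$. The values of $b_R$ with $pV>4NL$ contribute at most $p^{-2N}$ to $\Pr(\mathsf P)$.

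To the remaining values apply the map

$$
b_R\mapsto(1-\tau^2)b_R+\tau^3A_{RJ}\mathbf 1.
$$

It sends the unit cube into itself and has Jacobian $(1-\tau^2)^k=1-o(1)$. It replaces $x_J$ by $(1-\tau^2)x_J+\tau^3\mathbf 1$, which preserves the upper bound in $\mathsf P$. By (3), the probability $V'$ that another row has slack below $\tau^3$ at the new point satisfies

$$
V'\le\int_0^{1+\tau^2}F_x\Big(\frac s{1-\tau^2}\Big)ds\le(1+\tau^2)\Big(\frac{1+\tau^2}{1-\tau^2}\Big)^kV\le(1+4N\tau^2)V.
$$

Thus $p(V'-V)\le16/L$, and $(1-V')^{p-k}\ge(1-o(1))(1-V)^{p-k}$. Integration over $b_R$ gives $\Pr(\mathsf P)\le2\Pr(\mathsf P')+p^{-2N}$.

Multiply the primal and dual estimates and average over the rows in $R$. The result is

$$
\Pr(\mathsf P\cap\mathsf D)\le2\Pr(\mathsf P'\cap\mathsf D')+p^{-2N}. \tag{11}
$$

*Counting.* Let $(R,J)$ and $(\tilde R,\tilde J)$ be distinct bases satisfying $\mathsf P'\cap\mathsf D'$, with solutions $x$ and $\tilde x$. Let $w$ be the weight given by $\mathsf D'$ for the first. Either $R\not\subset\tilde R$ or $\tilde J\not\subset J$, and hence

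$$
\langle w,C\tilde x-Cx\rangle=\sum_{r\in R}\pi_r(A\tilde x-b)_r+\sum_{j\in J_0\setminus J}\bar c_j\tilde x_j\ge\tau^7/2.
$$

Also $\langle w,Cx\rangle=\langle\pi,b_R\rangle\le3$, and the components of $Cx$ lie between $n^{-2}\tau^3$ and $N(np)^2$. By Lemma 4 with $\eta=\tau^7/6$, there are at most $KL^{(7m/2+8)(m-1)}$ such bases. The exponent is smaller than $5m^2$. Summing (11) over all bases and applying Markov's inequality completes the proof. $\square$

### 4.2 Number of cuts

Call a box $\mathcal P^0=\{y:\underline y\le y\le\bar y\}$ *admissible* if it contains all efficient outcomes and $0<\underline y\le\bar y\le(np)^3\mathbf 1$. Such boxes exist on $\mathcal G$, since any component of $x\in\Omega$ above $(np)^2$ can be decreased without losing feasibility. A *valid cut* is a closed half-space containing $\mathcal F$. A family of valid cuts *certifies the gap* $\epsilon$ if $u\ge(1-\epsilon)u^\star$ on its intersection with $\mathcal P^0$.

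The following is Algorithm $A_2$ of [19], with the maximin subproblem solved exactly. We use a relative stopping test because $u^\star\to0$.

**Algorithm $A(\epsilon)$**

*Step 0:* Take an admissible box $\mathcal P^0$ and set $k:=0$.

*Step 1:* Find a minimizer $y^k$ of $u$ on $\mathcal P^k$.

*Step 2:* Compute $\theta_k:=\max_{w\in\mathcal W}\{h(w)-\langle w,y^k\rangle\}$ and any maximizer $w^k$. Put $z^k:=y^k+\theta_k\mathbf 1$.

*Step 3:* If $u(y^k)\ge(1-\epsilon)u(z^k)$, stop. Otherwise add the deepest cut $\langle w^k,y\rangle\ge h(w^k)$ to obtain $\mathcal P^{k+1}$, increase $k$, and return to Step 1.

We have $\langle w,z^k\rangle\ge h(w)$ for all $w\in\mathcal W$, with equality at $w^k$. Thus $z^k\in\mathcal F$ and $u(y^k)\le u^\star\le u(z^k)$. At termination the cuts certify the gap $\epsilon$. For $\epsilon=0$ the test reduces to $\theta_k\le0$, so a bound for $A(0)$ also applies to the absolute test of [19].

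**Theorem 6** *Whp, the following hold for all admissible boxes and all $\epsilon\in[0,1/2]$.*

i) *Every family of valid cuts that certifies the gap $\epsilon$ has at least $K^{-1}\big(L/\sqrt{\epsilon+\delta}\big)^{m-1}$ members.*

ii) *If $\epsilon>0$, Algorithm $A(\epsilon)$ generates at most $K(L/\sqrt\epsilon)^{m-1}$ cuts.*

iii) *Algorithm $A(\epsilon)$ generates at most $2L^{5m^3}$ cuts, even if $\epsilon=0$.*

*In particular, for $\delta\le\epsilon\le1/2$, both the number of deepest cuts and the size of the smallest certificate are of order $(\log n/\sqrt\epsilon)^{m-1}$.*

*Proof* Assume $\mathcal G$ and the conclusion of Theorem 5.

i) Put $\epsilon':=\epsilon+\delta$ and $\rho:=(1-\epsilon')\min_{\mathcal U}h$. Take $w\in\mathcal U$ with $w\ge L\mathbf 1$, and let $y:=\rho/(mw)$. Then $u(y)=(1-\epsilon')^mu^\star<(1-\epsilon)u^\star$. The normal of any valid cut that removes $y$ belongs to

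$$
\mathcal K:=\{w'\ge0:\langle w',y\rangle<h(w')\}.
$$

This is a convex cone, and it contains $w$.

Let $w'\in\mathcal K\cap\mathcal B$ and $s:=\log w'-\log w$. Since $\sum_is_i=0$, (6) gives

$$
\frac1m\sum_i(e^{s_i}-1-s_i)<\frac{h(w')}\rho-1\le K\epsilon'.
$$

Hence $\|s\|_\infty\le r:=K\sqrt{\epsilon'}$.

All points of $\mathcal U$ within logarithmic distance $2r$ of $w$ belong to $\mathcal B$. It follows that every ray of $\mathcal K$ is strictly positive and meets $\mathcal U$ within distance $r$ of $w$. Otherwise a segment from $w$ to that ray, rescaled to $\mathcal U$, would contain a point of $\mathcal K\cap\mathcal B$ at a distance in $(r,2r]$.

In particular $e_i\notin\mathcal K$, so $y_i\ge h(e_i)\ge\underline y_i$. Theorem 2, applied to an element of $\mathcal B$ with $i$-th component one, gives $\bar y_i\ge1/m-o(1)>y_i$. Thus $y\in\mathcal P^0$, and some cut of the family must remove it.

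Therefore the logarithmic balls of radius $r$ about the positive normals of the family, rescaled to $\mathcal U$, cover $\{w\in\mathcal U:w\ge L\mathbf 1\}$. In logarithmic coordinates this set is a simplex of volume $\asymp L^{m-1}$. Comparing volumes proves i).

ii) Apply Lemma 3 iii) to $w^k/\hat h(w^k)$, whose largest component lies between $1$ and $1/\hat h(w^k)$. With (6), this gives $\min_iz_i^k\ge h(w^k)/K$. If iteration $l$ generates a cut, then $\theta_l>0$ and

$$
1-\epsilon>\prod_i(1-\theta_l/z_i^l)\ge1-\frac{m\theta_l}{\min_iz_i^l}.
$$

For $k<l$, the point $y^l$ satisfies cut $k$, and so

$$
\langle w^k,z^l\rangle\ge h(w^k)+\theta_l. \tag{12}
$$

If also $z^l\ge z^k/2$, these three estimates give $\langle w^k,z^l\rangle\ge(1+\epsilon/K)\langle w^k,z^k\rangle$.

By Lemma 2 i) and (6), $h(e_i)\asymp L/n$ and $h(\mathbf 1)=o(1)$. Hence $1/n\le z_i^k\le(np)^3+1$. Lemma 4 now proves ii).

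iii) Cut $k$ exposes a proper face of $\mathcal F$ that contains $z^k$. By (12), this face does not contain $z^l$ for any later cut $l$. The exposed faces are therefore distinct. Each proper face is determined by at most $m$ of the vertices and extreme directions of $\mathcal F$. By Theorem 5, there are at most $(L^{5m^2}+m)^m\le2L^{5m^3}$ such faces. $\square$

The order in Theorem 6 is the largest that a smallest certificate can have when the outcomes have polynomial range. To see this, take any instance and any box contained in $[1/D,D]^m$. Use the supporting cuts whose vectors $\log w$ form a net of mesh $\sqrt\epsilon/K$ in

$$
\{s:\langle\mathbf 1,s\rangle=0,\ \|s\|_\infty\le2\log D\}.
$$

For each $y$ in the box, one of them satisfies $\langle w,y\rangle\le(m+\epsilon)u(y)^{1/m}$, while $h(w)\ge m(u^\star)^{1/m}$. These $O((\log D/\sqrt\epsilon)^{m-1})$ cuts thus certify the gap $\epsilon$.

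Our results are asymptotic and do not predict the entries of the tables in [19]. For $m=4$, the inequality $\Lambda'(\lambda)\le\min\{1/2,1/\lambda\}$ gives $M_1\le1/1536$. The set $\mathcal B$, which produces the lower bound, is therefore empty until $n\ge1536\log p$. This is far beyond the sizes tested there.

## 5 Conclusions

For a fixed number of factors and polynomially related $n$ and $p$, the uniform test problem has, with probability tending to one, an efficient frontier that follows a level surface of the objective over a wide range of scales. One linear program then finds an asymptotically optimal solution, so closeness to the optimal value on very large instances says little about the quality of a heuristic. The number of valid cuts needed for a certificate is unbounded but polylogarithmic. For relative gaps between $\delta$ and $1/2$, exact deepest cuts from an admissible box are optimal up to a constant factor.

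The exponents in Theorem 5 and Theorem 6 iii) have not been optimized. The true order of the number of cuts for $\epsilon=0$ remains open, as does the behaviour of the problem when $m$ grows with $n$.
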